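# Do Blame the ELBO! Spurious Posterior Collapse in Nonlinear VAEs with Learned Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear variational autoencoders (VAEs), the ELBO adds no local maxima to the log marginal likelihood, and learning the observation noise removes the collapsed ones. We prove that both conclusions fail for nonlinear VAEs, even with arbitrary measurable decoders, an optimal diagonal Gaussian encoder and any number of spare latent units. We construct log-concave data on which the ELBO has arbitrarily many traps: suboptimal regions that no ascent path can leave. Each trap has its own noise level and number of collapsed units, and is suboptimal by any prescribed margin. The marginal likelihood has no traps on any data. The proof rests on an asymptotically exact nonlinear correction to probabilistic PCA, in which an $\ell$-way interaction among coordinates of variance about $\lambda$ pins the learned noise near $\sigma^2=\lambda/\ell$.

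## 1 Introduction

A deep latent variable model explains data by passing a Gaussian vector through a neural network and adding noise. Its likelihood cannot be evaluated, so Variational Autoencoders [10, 17] maximize the Evidence Lower Bound (ELBO) in its place. Training often ends in *posterior collapse*: some latent units reproduce the prior and carry no information [3].

Lucas et al. [13] asked whether replacing the likelihood by the ELBO causes this. For linear VAEs they showed that it does not. The ELBO has no local maxima beyond those of probabilistic PCA (pPCA), and the suboptimal collapsed solutions of pPCA become saddle points once the observation noise $\sigma^2$ is learned [19].

They then asked how much of this survives in nonlinear models, and their experiments left a puzzle. With $\sigma^2$ learned, between 23% and 74% of the units of an MNIST VAE collapsed, depending on the initial value of $\sigma^2$. They suggested that local optima were involved.

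Such optima could come from the likelihood, from the network parameterization, from an under-trained encoder, or from the bound itself. We isolate the last possibility by letting the decoder be any function and optimizing the encoder exactly. The ELBO and the likelihood then become two functions on the same space of generative models. Our contributions are the following.

- We prove that the ELBO creates collapsed traps that the likelihood does not have (Lemma 1 and Theorem 2). They occur with learned $\sigma^2$, in any number and with arbitrarily large suboptimality. They persist on an open set of data distributions that includes finite training sets.
- We compute the optimal ELBO among all decoders within a bounded distance of pPCA, for high-dimensional data with many weak interactions (Theorem 1). The formula shows why the traps form: a factorized encoder captures more of an interaction at one particular noise level than at nearby ones.

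## 2 Preliminaries

**Variational Autoencoders.** The data have law $P$ on $\mathbb R^n$, with finite second moments. The prior is $\varphi=\mathcal N(0,I_k)$. The observation model is $p(x\mid z)=\mathcal N(f(z),\sigma^2I)$, and the encoder is $q(z\mid x)=\mathcal N(\mu(x),D(x))$ with $D(x)$ diagonal. The maps $f,\mu,D$ are arbitrary measurable functions. Write

$$\mathrm{ELBO}(q,f,\sigma)=\mathbb E_{P}\big[\mathbb E_q\log p(x\mid z)-\mathrm{KL}(q(\cdot\mid x)\,\|\,\varphi)\big].$$

We compare the two objectives

$$\mathcal E(f,\sigma)=\sup_q \mathrm{ELBO}(q,f,\sigma),\qquad \mathcal L(f,\sigma)=\mathbb E_P\log p(x).$$

**Probabilistic PCA.** Let $P$ be centered with covariance $\Lambda\succ0$, and let $k\ge n$. At fixed $\sigma$, the optimal linear decoders $z\mapsto Wz$ are those in

$$\mathcal W_\sigma=\{W:\ WW^\top=(\Lambda-\sigma^2I)_+,\ W^\top W\text{ diagonal}\}$$

[13, 19]. Each column of such a $W$ is zero or an eigenvector of $\Lambda$. We write $p_0(x)$ and $q_0(z\mid x)$ for the marginal and the exact posterior of this model. The posterior is a diagonal Gaussian. With learned noise, the linear VAE fits $\Lambda$ exactly and attains $\mathcal L_{\rm lin}=-\frac12\log\det(2\pi e\Lambda)$.

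**Posterior collapse.** Following [13], unit $j$ is *$(\epsilon,\delta)$-collapsed* if $\mathrm{KL}(q(z_j\mid x)\,\|\,\mathcal N(0,1))<\epsilon$ with $P$-probability at least $1-\delta$. Otherwise it is *active*.

**Traps.** Give decoders the metric $\mathrm{dist}(f,f')=\mathbb E_\varphi\min(1,|f-f'|)$. A *trap* of an objective $F(f,\sigma)$ is a path component $\mathcal T$ of a set $\{F>c\}$ such that $\sup_{\mathcal T}F<\sup F$. This is the "spurious valley" of [22]. The topology is weak, so a trap has to withstand a very large class of paths.

## 3 Related Work

The linear analysis of [13] has been extended to general linear latent variable models [23] and to conditional and hierarchical ones [6]. Li et al. [11] and Doutsas and Figliuzzi [7] give thresholds, in the noise or the KL weight, for the local stability of complete collapse. In our setting the noise is learned, the KL weight is one, and the collapse is partial.

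The closest result is due to Dai, Wang and Wipf [5]. They show that a soft-threshold decoder can have a collapsed local optimum even when the noise is learned. That optimum lives in the weight space of one architecture, and their result does not separate the ELBO from the likelihood. He et al. [8] attribute collapse to an encoder that lags during training. Both causes are absent here.

Turner and Sahani [20] observed that variational learning biases parameters towards regions where the bound is tight, and our mechanism is an instance of this principle. Its effect on global optima of VAEs is studied in [18, 24]. Dai and Wipf [4] show that the gap can vanish as $\sigma\to0$. Reizinger et al. [16] identify its small-noise limit, for diagonal encoders, as a penalty on non-orthogonal Jacobians. The traps below depend on how the gap varies at positive $\sigma$.

Shekhovtsov et al. [18], building on [1], characterize exactly tight VAEs. Our Lemma 4 is a dimension-free approximate form of the algebraic fact behind that characterization. We also borrow contiguity and the projection of scores onto tangent spaces from asymptotic statistics [21].

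## 4 Analysis of nonlinear VAEs

We first show that the likelihood has no traps. We then compute the ELBO near pPCA and use the result to construct traps.

### 4.1 Marginal likelihood revisited

The following lemma uses the classical concavity of the likelihood in the mixing distribution [12, 14].

**Lemma 1.** *For every $P$ and every $k\ge1$, the sets $\{\mathcal L>c\}$ are path-connected. Hence $\mathcal L$ has no traps.*

*Proof.* Identify $(\mathbb R^k,\varphi)$ with $[0,1]$ as a measure space. Given $f_0,f_1$, let $f_t(y)=f_1(y/t)$ for $y<t$ and $f_t(y)=f_0\big(\frac{y-t}{1-t}\big)$ otherwise. This path is continuous, as one sees by approximating $f_0,f_1$ by continuous functions. The law of $f_t$ is a mixture of the laws of $f_0$ and $f_1$. By concavity, at fixed $\sigma$ the likelihood stays at or above the smaller endpoint value.

It remains to bring two models to a common noise level. The latent space is also isomorphic to its product with an independent $w\sim\mathcal N(0,I_n)$. By the first step, $f$ can be joined without loss to the decoder $(z,w)\mapsto f(z)$. The models $\big(f(z)+\sqrt{\sigma^2-s^2}\,w,\ s\big)$, for $0<s\le\sigma$, all have the same marginal. ∎

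### 4.2 A nonlinear correction to pPCA

**The data.** Fix distinct variances $\lambda_1,\dots,\lambda_d$ and finitely many further variances $0<\tau_i<\min_a\lambda_a$. Fix a polynomial

$$h(\xi)=\sum_{S\subseteq\{1,\dots,d\},\ |S|\ge3}\theta_S\,\xi_S,\qquad \xi_S=\prod_{a\in S}\xi_a .$$

The data consist of $N$ *blocks* with coordinates $x_{ab}=\sqrt{\lambda_a}\,\xi_{ab}$ ($a\le d$, $b\le N$), together with one *weak coordinate* of variance $\tau_i$ for each $i$. Let $\Lambda$ be the diagonal matrix of these variances and let $\gamma=\mathcal N(0,\Lambda)$. Define $P$ by

$$\frac{dP}{d\gamma}=\prod_{b=1}^N\Big(1+N^{-1/2}\,h(\xi_b)\,\chi(\xi_b/\log N)\Big).\tag{1}$$

Here $0\le\chi\le1$ is smooth, radial, compactly supported and equal to one near the origin.

Every monomial of $h$ is odd in at least three variables. So for large $N$, $P$ is a probability measure with mean zero and covariance exactly $\Lambda$, and a linear VAE cannot tell it from $\gamma$. The Hessian of its log density is uniformly within $o(1)$ of $-\Lambda^{-1}$, so $P$ is strongly log-concave.

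**The correction.** Let $\sigma^2<\min_a\lambda_a$ and $W\in\mathcal W_\sigma$. Put $s_a=\sigma/\sqrt{\lambda_a}$ and $\rho_a=\sqrt{1-s_a^2}$. The standardized reconstruction, encoder noise and residual are

$$\zeta_{ab}=\frac{(Wz)_{ab}}{\sqrt{\lambda_a-\sigma^2}},\qquad \eta_{ab}=\frac{\zeta_{ab}-\rho_a\xi_{ab}}{s_a},\qquad e=\frac{x-Wz}{\sigma}.$$

Under $Q_0(dx,dz)=\gamma(dx)\,q_0(dz\mid x)$, the $\xi_{ab}$ and $\eta_{ab}$ are independent standard Gaussians. Within a block,

$$\zeta_a=\rho_a\xi_a+s_a\eta_a,\qquad e_a=s_a\xi_a-\rho_a\eta_a .$$

Inner products of block polynomials are taken under this law. For such a polynomial $w$, write $[w]=N^{-1/2}\sum_b w(\xi_b,\eta_b)$.

To first order, the encoder and the decoder can change the joint density in the respective directions

$$A_{S,a}=\eta_a\,\xi_{S\setminus a},\qquad B_{S,a}=e_a\,\zeta_{S\setminus a}\qquad(a\in S,\ |S|\ge3).$$

Directions belonging to different sets $S$ are orthogonal. The spans of the $A$'s and the $B$'s meet only in zero. Indeed, a common element is affine in $\xi$ and affine in $\zeta$, yet orthogonal to all polynomials of degree at most two. Hence there is a unique decomposition

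$$h=h_{\rm dec}-h_{\rm enc}+u,\tag{2}$$

with $h_{\rm enc}$ in the span of the $A$'s, $h_{\rm dec}$ in the span of the $B$'s, and $u$ orthogonal to both. It depends continuously on $s_1,\dots,s_d\in(0,1)$.

Write $[h_{\rm enc}]=a^*(x)\cdot\eta$ and $[h_{\rm dec}]=g^*(z)\cdot e$. The corrected VAE is

$$f^*_W(z)=Wz+\sigma g^*(z),\qquad q^*_W(z\mid x)\propto q_0(z\mid x)\exp([h_{\rm enc}]).$$

Its decoder and its encoder mean are polynomials, and $q_W^*$ has the same diagonal covariance as $q_0$.

Let $G_S(\sigma^2)$ be the squared norm of the projection of $\xi_S$ onto the span of the $A$'s and $B$'s. Then $\|h\|^2-\|u\|^2=\sum_S\theta_S^2G_S$. Define

$$\Phi(\sigma^2)=\frac12\sum_S\theta_S^2\,G_S(\sigma^2)-\mathrm{Pen}(\sigma^2),\qquad 
\mathrm{Pen}(\sigma^2)=\frac12\sum_{\tau_i<\sigma^2}\Big(\log\frac{\sigma^2}{\tau_i}+\frac{\tau_i}{\sigma^2}-1\Big).\tag{3}$$

The term $\mathrm{Pen}$ is what pPCA loses by discarding weak coordinates.

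**Theorem 1.** *Let $I\subset(0,\min_a\lambda_a)$ be a compact interval containing no $\tau_i$, and put $r=\exp(-\|h\|^2-2)$. Let $N\to\infty$ along any sequence. Let $k\ge n$, $\sigma^2\in I$, $W\in\mathcal W_\sigma$, $q$ and $f$ depend arbitrarily on $N$.*

*(a) $\mathrm{ELBO}(q_W^*,f_W^*,\sigma)=\mathcal L_{\rm lin}+\Phi(\sigma^2)+o(1)$.*

*(b) Suppose that, for some constant $R$,*

$$\varphi\big(|f(z)-Wz|>R\big)\le r,\tag{4}$$

*and that $\mathrm{ELBO}(q,f,\sigma)\ge\mathcal L_{\rm lin}+\Phi(\sigma^2)-o(1)$. Then equality holds up to $o(1)$. Moreover, there are $\widetilde W\in\mathcal W_\sigma$ such that $\mathrm{dist}(f,f^*_{\widetilde W})\to0$ and $\|q(\cdot\mid x)-q^*_{\widetilde W}(\cdot\mid x)\|_{\rm TV}\to0$ in $P$-probability.*

*Proof (sketch; details in Appendix C).* Up to known terms, the negative ELBO is a KL divergence between the encoder's and the decoder's joint laws. Under the first, $[u]$ is asymptotically $\mathcal N(\|u\|^2,\|u\|^2)$. Under the second it is asymptotically $\mathcal N(0,\|u\|^2)$. No bounded change to the diagonal encoder or to the decoder can move this statistic, so the divergence is at least $\|u\|^2/2-o(1)$. In the case of equality, a function that is quadratic in $z$ nearly equals one that is affine in $x$, and this determines both networks. ∎

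The correction has a closed form.

**Corollary 1.** *Put $\bar\rho=\prod_{a\in S}\rho_a$, $t=(s_a/\rho_a)_{a\in S}$ and $\Gamma=\bar\rho\,\big(tt^\top-\mathrm{diag}(1+t_a^2)\big)$. Then $G_S=\bar\rho^{\,2}\,t^\top(I-\Gamma^2)^{-1}t$. As the $\lambda_a$ tend to a common value $\lambda$, this converges locally uniformly in $v=\sigma^2/\lambda\in(0,1)$ to*

$$G_\ell(v)=\frac{\ell v(1-v)^{\ell-1}}{1-(1-v)^{\ell-2}(1-\ell v)^2},\qquad \ell=|S|.\tag{5}$$

*For every $\ell\ge3$, the function $G_\ell$ has a strict local maximum at $v=1/\ell$.*

*Proof.* The $A_{S,a}$ are orthonormal, and so are the $B_{S,a}$. Direct calculation gives

$$\langle\xi_S,A_{S,a}\rangle=0,\qquad\langle\xi_S,B_{S,a}\rangle=\bar\rho\, t_a,\qquad\langle A_{S,c},B_{S,a}\rangle=\Gamma_{ca}.$$

After projecting out the $A$'s, the $B$'s have Gram matrix $I-\Gamma^2$, which gives the first formula. For equal variances, $t$ is an eigenvector of $\Gamma$ with eigenvalue $\bar\rho(\ell v-1)/(1-v)$, which gives (5). At $v=1/\ell$ the first derivative of $\log G_\ell$ vanishes, and the second equals $-\frac{\ell^3}{\ell-1}\big(1-2(1-1/\ell)^{\ell-1}\big)<0$. ∎

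For example, the VAE captures $4/9$ of the likelihood gain offered by a three-way interaction at $\sigma^2=\lambda/3$, but only $3/7$ of it as $\sigma\to0$. If the interactions are strong enough in total, this loss outweighs the pPCA reward for lowering the noise. Every coordinate whose variance lies below the pinned noise level then stays collapsed.

### 4.3 The ELBO introduces collapsed traps

Interactions of several orders produce several preferred noise levels. This gives the main result.

**Theorem 2.** *Fix integers $J,m\ge1$, a margin $\Delta>0$, and $0<\epsilon,\delta\le0.01$. There exist a smooth, strongly log-concave density $P$ on some $\mathbb R^n$, disjoint compact intervals $I_1>\dots>I_{J+1}$, and levels $c_1<\dots<c_{J+1}$ with the following property. For every $k\ge n$ and every $j$, the set $\{\mathcal E>c_j\}$ has a path component $\mathcal T_j$ such that:*

1. *$\mathcal T_j$ contains a polynomial decoder, and $\sigma^2$ lies in the interior of $I_j$ throughout $\mathcal T_j$.*
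2. *If $(f,\sigma)\in\mathcal T_j$ and $\mathrm{ELBO}(q,f,\sigma)>c_j$, then exactly $n-m(J+1-j)$ units are active. All other units are $(\epsilon,\delta)$-collapsed.*
3. *For $j\le J$, $\ \sup_{\mathcal T_j}\mathcal E\le c_{j+1}-\Delta$.*

*In particular, $\mathcal T_1,\dots,\mathcal T_J$ are traps of the ELBO, while the likelihood has none.*

*Proof (sketch; details in Appendix D).* Choose interaction orders $3=\ell_1\ll\dots\ll\ell_{J+1}$, so that $\Phi$ has a peak near each $1/\ell_j$. Place $m$ weak variances between each pair of consecutive peaks. By Theorem 1(b), a path that starts at a peak and loses almost no ELBO must stay close to the corrected decoders. While it does so, its ELBO is bounded by $\mathcal L_{\rm lin}+\Phi+o(1)$. It therefore cannot cross to another peak. ∎

## 5 Deep Gaussian VAEs

**Networks.** If a decoder's outputs depend continuously on its weights, a continuous path of weights gives a continuous path of decoders. Also, $\mathrm{ELBO}\le\mathcal E$ for every diagonal Gaussian encoder network. So a continuous ascent trajectory that reaches $\mathcal T_j$ with ELBO above $c_j$ stays there forever, with the same number of active units. Extra width, depth or latent dimensions do not open an exit.

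**Finite training sets.** The traps do not depend on the exact form of (1).

**Corollary 2.** *The conclusions of Theorem 2 hold for all distributions in a 2-Wasserstein neighborhood of a suitable $P$. In particular, they hold with probability tending to one for the empirical law of a growing i.i.d. sample from $P$.*

The proof is in Appendix D.

**The role of factorization.** The paths in Lemma 1 use irregular decoders. With enough spare units the likelihood also has a simple way out, and the ELBO shares it as soon as the encoder is allowed to couple units.

**Proposition 1.** *Let $k\ge2n$ and $\mathrm{Pen}(\sigma^2)>0$. There is a path from $(f_W^*,\sigma)$ that only lowers the noise and adds linear terms in unused units, along which $\mathcal L$ never decreases and gains $\mathrm{Pen}(\sigma^2)$. The same holds for the ELBO, starting from $q_W^*$, if the encoder means of those units may depend on the other units.*

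*Proof.* Let $z'$ consist of $n$ unused units. Consider the decoder $f_W^*(z)+\mathrm{diag}(w)z'$ with noise $s^2$. Integrating out $z'$ gives $x\mid z\sim\mathcal N\big(f_W^*(z),\mathrm{diag}(w_i^2+s^2)\big)$.

First lower $s^2$ to $\min_i\tau_i$ while keeping $w_i^2+s^2=\sigma^2$. This changes nothing. Then, on each coordinate with $\tau_i<\sigma^2$, lower $w_i^2+s^2$ to $\tau_i$. Since $f_W^*$ vanishes on those coordinates, the likelihood rises monotonically by $\mathrm{Pen}(\sigma^2)$.

For the ELBO, give $z'$ its exact posterior conditional on $(x,z)$. This is a diagonal Gaussian with mean linear in $x-f^*_W(z)$, and it integrates out $z'$ without loss. ∎

## 6 Discussion

In linear VAEs, a diagonal encoder identifies the principal components and does no harm to the landscape. In nonlinear VAEs, the same restriction can hold the noise above informative directions and keep them collapsed. The final noise level, ELBO and number of active units can then all depend on initialization, as was observed in [13].

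Our results have three limits. The data are constructed, the discarded coordinates are few relative to $n$, and we do not claim that the MNIST solutions in [13] are traps of this kind. We do not estimate how often training enters a trap. Finally, the barrier between traps can be made arbitrarily high for paths that satisfy (4), but for unrestricted paths we prove only that it is positive, uniformly in $k$. Whether Theorem 1(b) holds without (4) remains open.

## Appendix A. Gaussian tools

All objects are sequences indexed by $N$. The symbol $o_p(1)$ denotes a quantity whose norm tends to zero in probability, and "const" denotes a deterministic sequence. A sequence of measures $Q$ is *contiguous* to $M$ if $M(E)\to0$ implies $Q(E)\to0$. We use four standard facts, all independent of dimension.

**(F1)** If $Q$ is a probability measure and $M$ has mass at most one, then $Q(E)\log\frac1{M(E)}\le\mathrm{KL}(Q\|M)+\log2$. So bounded KL divergence implies contiguity.

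**(F2)** Let $K=\mathrm{KL}\big(\mathcal N(a,\mathrm{diag}\,v)\,\|\,\mathcal N(0,I)\big)$. If $K$ is bounded, so are $|a|$, $\|\sqrt v-1\|_2$ and the reverse divergence. If $K\to\infty$, the total variation distance tends to one. The latter follows from the Hellinger affinity $\prod_j\big(2\sqrt{v_j}/(1+v_j)\big)^{1/2}\exp\big(-a_j^2/(4+4v_j)\big)$.

**(F3)** If $(x,z)$ is jointly Gaussian with canonical correlations at most $\rho<1$, then forward and reverse hypercontractivity [2, 15] give

$$\big(\Pr(x\in E)\Pr(z\in F)\big)^{1/(1-\rho)}\le\Pr(x\in E,\ z\in F)\le\big(\Pr(x\in E)\Pr(z\in F)\big)^{1/(1+\rho)}.$$

**(F4)** On Gaussian polynomials of bounded degree, all $L^p$ norms with $p<\infty$ are equivalent, and $\Pr(|\Psi|\ge\frac12\|\Psi\|_2)\ge c>0$ [9]. For such polynomials, convergence to zero in probability implies convergence in $L^2$.

Let $\omega$ be a standard Gaussian vector, and let $\omega_1,\dots,\omega_N\in\mathbb R^d$ be disjoint blocks of an orthogonal transform of $\omega$. Call a vector $v$ *diffuse* if its $b$th block is $N^{-1/2}w(\omega_b)$, where $w$ is a centered polynomial map with bounded degree and coefficients, and its other entries are zero. Both $a^*$ and $g^*$ are diffuse.

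**Lemma 2.** *Let $v$ be diffuse. Then $|v|^2=\mathrm{const}+o_p(1)$, and $\mathbb E|Cv|^2=O(\|C\|_F^2/N)$ for every deterministic matrix $C$. If $\psi=\beta+L\omega+V(\omega^2-1)$ is bounded in $L^2$, with the square taken entrywise, then $v\cdot\psi=\mathrm{const}+o_p(1)$.*

*Proof.* The first claim is the law of large numbers. The second holds because $\|\mathrm{Cov}\,v\|_{\rm op}=O(1/N)$. For the third, apply the Gaussian Poincaré inequality with

$$\nabla(v\cdot\psi)=(\nabla v)^\top\psi+L^\top v+2\,\mathrm{diag}(\omega)V^\top v .$$

The block structure gives $\|\nabla v\|_{\rm op}\to0$ in $L^4$, so the first term tends to zero in $L^2$. The other two do so by the second claim and (F4). ∎

**Lemma 3.** *Let $\omega=(\omega_{ab})$ be standard Gaussian in $\mathbb R^{dN}$, and let $F(\omega)=\sum_bF_b(\omega_b)$. Suppose each $F_b$ is multilinear, has no terms of degree one, and has coefficients at most $N^{-1/3}$ in absolute value. Let $\beta$ and $C$ be deterministic, with $|\beta|+\|C\|_F=O(1)$ and $C_{ab,a'b'}=0$ whenever $a\ne a'$. Then*

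$$F(\omega+\beta+C\omega)-F(\omega)=o_p(1).$$

*Proof.* The displacement is bounded in probability, and $\max_b|\omega_b|\le\log N$ with probability tending to one. So the block-diagonal Hessian of $F$ has operator norm $o_p(1)$ along the segment. It remains to bound $\nabla F\cdot(\beta+C\omega)$.

The gradient $\nabla F$ is centered and its covariance has operator norm $o(1)$. Hence $\nabla F\cdot\beta\to0$ and $C^\top\nabla F\to0$ in $L^2$.

Gaussian integration by parts gives $\mathbb E[\nabla F\cdot C\omega]=\langle C,\mathbb E\nabla^2F\rangle$. This is zero, because $\partial_{ab}\partial_{ab'}F=0$ for all $a,b,b'$. By the Poincaré inequality, the variance of $\nabla F\cdot C\omega$ is at most $\mathbb E|\nabla^2F\,C\omega+C^\top\nabla F|^2$, which tends to zero. ∎

## Appendix B. Rigidity of encoder–decoder pairs

We work under $Q_0$ with $\sigma^2\in I$. The canonical correlations of $(x,z)$ are then at most a fixed $\rho<1$.

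Call a function $c+\sum_j(c_jz_j+c_j'z_j^2)$ a *separable quadratic*. Let $\mathcal A$ be the space of functions of $(x,z)$ that are separable quadratics in $z$ for each $x$. Let $\mathcal B$ be the space of functions that are affine in $x$ for each $z$. The intersection $\mathcal A\cap\mathcal B$ is spanned by the products of one of $1,x_i$ with one of $1,z_j,z_j^2$.

**Lemma 4.** *Let $\Psi_1\in\mathcal A$ and $\Psi_2\in\mathcal B$ be bounded in probability, with $\Psi_1-\Psi_2=o_p(1)$. Then there is $\Psi\in\mathcal A\cap\mathcal B$, bounded in $L^2$, with $\Psi_2-\Psi=o_p(1)$.*

*Proof.* **The square-integrable case.** We first show that, for a constant $C$ independent of the dimensions,

$$\mathrm{dist}_{L^2}(\Psi_2,\mathcal A\cap\mathcal B)\le C\,\|\Psi_1-\Psi_2\|_2 .\tag{6}$$

Change $x$ linearly and permute $z$, which preserves $\mathcal A$ and $\mathcal B$. We may then assume that $(x_j,z_j)$, $j\le n$, are independent standard pairs with correlations in $[0,\rho]$, and that the other $z_j$ are independent of them.

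Split $L^2$ orthogonally into spaces $\mathcal H_\nu$, where $\nu_j$ is the total Hermite degree in the variables with index $j$. The space $\mathcal A\cap L^2$ has a Hermite basis in $x$ and the standardized entries of $z-\mathbb E[z\mid x]$. The space $\mathcal B\cap L^2$ has one in $z$ and the standardized entries of $x-\mathbb E[x\mid z]$. So both respect the splitting, and it suffices to prove (6) in each $\mathcal H_\nu$.

Identify the Wiener chaos of degree $|\nu|$ with symmetric tensors [9]. A tensor from $\mathcal A$ has at most two slots orthogonal to the span of $x$. A tensor from $\mathcal B$ has at most one slot orthogonal to the span of $z$. Expanding over the positions of these slots gives at most $(|\nu|+1)^3$ terms. In each term, at least $|\nu|-3$ slots contribute a factor of at most $\rho$. Thus

$$|\langle\Psi_1,\Psi_2\rangle|\le(|\nu|+1)^3\rho^{|\nu|-3}\,\|\Psi_1\|_2\|\Psi_2\|_2 .$$

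This proves (6) when $|\nu|$ exceeds a constant.

Up to relabeling, only finitely many finite-dimensional spaces $\mathcal H_\nu$ remain. In each, the two subspaces vary continuously with the correlations. The dimension of their intersection is constant, since it is the number of the spanning products above that have multidegree $\nu$. Their smallest nonzero principal angle is therefore continuous, and bounded below by compactness. This proves (6).

**Reduction to that case.** Put $R_1(x)=\mathbb E[\Psi_1^2\mid x]^{1/2}$ and $R_2(z)=\mathbb E[\Psi_2^2\mid z]^{1/2}$. Define

$$\pi(t)=\limsup_N\ \max_{i=1,2}\Pr(R_i>t).$$

Applying (F4) conditionally shows that $\pi(t)\to0$ as $t\to\infty$.

Fix $\alpha$ with $(1+\rho)/2<\alpha<1$. On $\{R_2>t\}$, we have $|\Psi_2|\ge t/2$ with conditional probability at least $c$. Outside an event of probability $o(1)$, this forces $|\Psi_1|>t/4$. Then either $R_1>t^\alpha$ or $|\Psi_1|>\frac14t^{1-\alpha}R_1$. Bound the first case by (F3) and the second by (F4). The same argument applies with the indices exchanged, so

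$$\pi(t)\le C\,\pi(t^\alpha)^{2/(1+\rho)}+Ct^{-11}.$$

Choose $\alpha'$ with $1/\alpha<\alpha'<2/(1+\rho)$. For large $t$ we get $\pi(t)\le\max\{\pi(t^\alpha)^{\alpha'},t^{-10}\}$. The exponent $y(t)=-\log\pi(t)/\log t$ therefore satisfies

$$y(t)\ge\min\{\alpha\alpha'\,y(t^\alpha),\,10\}.$$

It is bounded away from zero on an initial interval $[t_0^\alpha,t_0]$, and $\alpha\alpha'>1$. Iteration gives $\pi(t)\le t^{-10}$ for all large $t$.

It follows that $\limsup_N\mathbb E[R_i^4;\,R_i\le t]$ is bounded uniformly in $t$. Let $t_N\to\infty$ slowly enough. Then the functions $\Psi_i\mathbf 1\{R_i\le t_N\}$ are bounded in $L^4$. They lie in $\mathcal A$ and $\mathcal B$ respectively, and they agree with $\Psi_i$ with probability tending to one. Their difference tends to zero in $L^2$, so (6) applies. ∎

## Appendix C. Proof of Theorem 1

### C.1 The ELBO as a divergence

Expanding the logarithm in (1) gives

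$$\log\frac{dP}{d\gamma}=[h]-\tfrac12\|h\|^2+o_p(1),\qquad \mathrm{KL}(P\|\gamma)\to\tfrac12\|h\|^2 .\tag{7}$$

By the central limit theorem and Le Cam's first lemma [21], $P$ and $\gamma$ are mutually contiguous.

Under $Q_0$, $z$ has law $\varphi$ and is independent of $e\sim\mathcal N(0,\Theta)$, where $\Theta=\mathrm{diag}(\min(1,\Lambda_{ii}/\sigma^2))$. Put $g=(f-Wz)/\sigma$ and define

$$Q(dx,dz)=P(dx)\,q(dz\mid x),\qquad dM=\exp\big(g\cdot e-\tfrac12|g|^2\big)\,dQ_0 .$$

Given $z$, the measure $M$ gives $e$ the law $\mathcal N(\Theta g,\Theta)$ multiplied by $\exp(-\frac12g^\top(I-\Theta)g)\le1$. So the $z$-marginal of $M$ is at most $\varphi$.

The model's joint density is $p_0(x)\,q_0(z\mid x)\exp(g\cdot e-\frac12|g|^2)$. Since $P$ and $\gamma$ share their first two moments, $\mathbb E_P\log p_0=\mathcal L_{\rm lin}-\mathrm{Pen}(\sigma^2)$. Therefore

$$\mathrm{ELBO}(q,f,\sigma)=\mathcal L_{\rm lin}-\mathrm{Pen}(\sigma^2)+\mathrm{KL}(P\|\gamma)-\mathrm{KL}(Q\|M).\tag{8}$$

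**Proof of (a).** For the corrected VAE,

$$\log\frac{dQ}{dM}=\log\frac{dP}{d\gamma}+[h_{\rm enc}]-\tfrac12|a^*|^2-[h_{\rm dec}]+\tfrac12|g^*|^2 .$$

Under $Q$, each block is obtained by tilting $\xi$ as in (1) and shifting $\eta$ by $a^*$. So a block polynomial $w$ has mean

$$\langle w,1\rangle+N^{-1/2}\langle w,h+h_{\rm enc}\rangle+o(N^{-1/2}).$$

Using $h\perp h_{\rm enc}$ and (2), we obtain

$$\mathrm{KL}(Q\|M)=\tfrac12\|h\|^2+\tfrac12\|h_{\rm enc}\|^2-\langle h_{\rm dec},h+h_{\rm enc}\rangle+\tfrac12\|h_{\rm dec}\|^2+o(1)=\tfrac12\|u\|^2+o(1).$$

With (7) and (8), this proves (a).

The rest of this appendix proves (b). It suffices to find the conclusion along a further subsequence of any subsequence. So we pass to subsequences freely and assume that $\sigma$ converges. By (8), the hypothesis is

$$\mathrm{KL}(Q\|M)\le\tfrac12\|u\|^2+o(1).\tag{9}$$

In particular, $Q$ is contiguous to $M$.

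### C.2 Both networks stay within bounded distance of pPCA

Put $K(x)=\mathrm{KL}(q(\cdot\mid x)\,\|\,q_0(\cdot\mid x))$. We show that $K$ and $|g|$ are bounded in probability.

Let $F=\{|g|>R/\sigma\}$. By (4), $M(F)\le r$. By (F1), (9) and $\|u\|\le\|h\|$, we get $Q(F)\le\frac12$ for large $N$. Off $F$, the density $dM/dQ_0$ has bounded second moment. Hence the restriction of $Q$ to $F^c$ has mass at least $\frac12$ and is contiguous to $Q_0$.

If $K\to\infty$ in probability, (F2) would make $Q$ and $Q_0$ asymptotically singular, contradicting this. So along a subsequence there is a constant $K_0$ such that $E=\{K\le K_0\}$ has $\gamma$-measure bounded below.

Suppose $|g|$ is not bounded in probability. Along a subsequence there are then sets $F'$, with $\varphi(F')$ bounded below, on which $|g|\to\infty$ uniformly. Let

$$\Omega=\{x\in E,\ z\in F',\ g\cdot e\le\tfrac14|g|^2\}.$$

On $F'$, the last condition fails with $Q_0$-probability $o(1)$. So $Q_0(\Omega)$ is bounded below, by (F3). On the other hand, $M(\Omega)\le\sup_{F'}\exp(-|g|^2/4)\to0$, and so $Q(\Omega)\to0$. On $\{x\in E\}$, the measure $Q_0$ is contiguous to $Q$, by (F1), (F2) and the contiguity of $\gamma$ to $P$. This is a contradiction.

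Thus $|g|$ is bounded in probability. It follows that $M$, and hence $Q$, is contiguous to $Q_0$. By (F2), $K$ is bounded in probability as well, and so $Q$ and $Q_0$ are mutually contiguous.

### C.3 A statistic that neither network can move

Let $U=[u]$. In the variables $(\xi,\eta)$, the polynomial $u$ is multilinear. It has no terms of degree one in $\eta$, because it is orthogonal to the $A_{S,a}$. Similarly, in the variables $(\zeta,e)$ it has no terms of degree one in $e$.

Since the $\lambda_a$ are distinct, the vectors $(\eta_{ab})_b$ for different $a$ are rotations of disjoint groups of standardized latent units. The encoder is diagonal. So, given $x$, replacing $q_0$ by $q$ amounts to replacing $\eta$ by $\eta+\beta+C\eta$, where $C$ does not mix different values of $a$. By (F2), $|\beta|$ and $\|C\|_F$ are bounded whenever $K(x)$ is.

Apply Lemma 3 conditionally on $x$. Its coefficient bound holds on the event $\max_b|\xi_b|\le\log N$, whose probability tends to one. It shows that $U$ has the same limit law under $Q$ as under $P\otimes q_0$. Since $\langle u,h\rangle=\|u\|^2$, the central limit theorem gives

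$$U\Rightarrow\mathcal N(\|u\|^2,\|u\|^2)\quad\text{under }Q,\tag{10}$$

where $\|u\|$ now stands for its limit.

Next apply Lemma 3 conditionally on $z$, to the block coordinates of $e$, with $C=0$. For every continuous, compactly supported $\psi\ge0$,

$$\limsup\int\psi(U)\,dM\le\mathbb E\,\psi\big(\mathcal N(0,\|u\|^2)\big).\tag{11}$$

Let $Z=\log(dQ/dM)$ and $Y=Z-U+\frac12\|u\|^2$. Since $Q(Z<-t)\le e^{-t}$, the negative part of $Z$ is uniformly integrable under $Q$. With (9), this makes $Z$ bounded in probability. Pass to a subsequence along which $(Y,U)$ converges in law under $Q$ to $(Y_\infty,U_\infty)$. Fatou's lemma, (9) and (10) give $\mathbb EY_\infty\le0$.

For continuous, compactly supported $0\le\psi\le1$, (11) gives

$$\mathbb E_Q\big[e^{-Y}\psi(U)\big]=\int\exp\big(U-\tfrac12\|u\|^2\big)\psi(U)\,dM\le1+o(1).$$

Hence $\mathbb E e^{-Y_\infty}\le1$, and so $\mathbb E[e^{-Y_\infty}-1+Y_\infty]\le0$. The integrand is positive unless $Y_\infty=0$, so $Y_\infty=0$ almost surely.

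Fatou's lemma now gives $\liminf\mathrm{KL}(Q\|M)\ge\frac12\|u\|^2$. This is the first assertion of (b). By mutual contiguity, $Y=o_p(1)$ under $Q_0$ too. All remaining probabilities refer to $Q_0$.

### C.4 Identifying the decoder

Substituting (2) and (7) into $Y=o_p(1)$ gives

$$\underbrace{\log(q/q_0)-[h_{\rm enc}]-\mathrm{const}}_{\in\,\mathcal A}\;=\;\underbrace{(g-g^*)\cdot e-\tfrac12|g|^2}_{\in\,\mathcal B}+\,o_p(1).\tag{12}$$

By Lemma 4, the right side equals $x\cdot\hat g(z)/\sigma+w(z)+o_p(1)$. Here $w$ is a separable quadratic and

$$\hat g(z)=\beta+Lz+V(z^2-1),\qquad |\beta|+\|L\|_F+\|V\|_F=O(1).$$

Write $x/\sigma=Wz/\sigma+e$ and compare the two affine functions of $e$, given $z$. This yields

$$g=g^*+\hat g+o_p(1),\qquad \tfrac12|g|^2+Wz\cdot\hat g/\sigma+w=o_p(1).$$

By Lemma 2, $|g|^2=|\hat g|^2+\mathrm{const}+o_p(1)$. Also, $|Wz|^2$ is separable. So with $W'=W+\sigma L$, the polynomial

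$$\big|W'z+\sigma\beta+\sigma V(z^2-1)\big|^2$$

is within $o_p(1)$ of a separable quadratic. By (F4) the same is true in $L^2$.

Its Hermite coefficients of degree four give $\|V^\top V\|_F\to0$, so $\|V\|_{\rm op}\to0$. Those of degree three give $\|W'^\top V\|_F\to0$, and therefore $\|W^\top V\|_F\to0$. The matrix $WW^\top$ is bounded below outside a kernel of bounded dimension. Hence $\|V\|_F\to0$, and we may drop $V$ from $\hat g$. The coefficients of $z_iz_j$ for $i\ne j$ give

$$\|\mathrm{offdiag}(W'^\top W')\|_F\to0 .\tag{13}$$

Let $p'$ and $q'$ be the marginal and the exact posterior of the affine decoder $W'z+\sigma\beta$. Then $\hat g\cdot e-\frac12|\hat g|^2=\log\frac{p'q'}{p_0q_0}$. Define $q''\propto q'\exp([h_{\rm enc}])$.

Under $q'$, the mean of $\eta$ is affine in $x$ and bounded in $L^2$, and its covariance is within bounded Frobenius distance of the identity. So by Lemma 2, the log normalizer of $q''$ is $\mathrm{const}+o_p(1)$. Equation (12) becomes

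$$\log(q/q'')=c(x)+o_p(1),\qquad c(x)=\log(p'/p_0)(x)+\mathrm{const}.$$

Both $q$ and $q''$ have KL divergence to $q_0$ bounded in probability. So for most $x$, the error term is small with probability near one under both of them. Since both have mass one, $c(x)=o_p(1)$ and $\|q-q''\|_{\rm TV}=o_p(1)$.

The function $c$ is a quadratic polynomial, so its variance tends to zero by (F4). The covariances of $p'$ and $p_0$ have spectra bounded above and below. Reading off the coefficients of $c$ therefore gives

$$|\beta|\to0,\qquad\|W'W'^\top-WW^\top\|_F\to0 .\tag{14}$$

### C.5 Rounding to an exact pPCA solution

Let $C=WW^\top$, and let $D$ be the diagonal part of $W'^\top W'$. By (13) and (14), $\|CW'-W'D\|_F\to0$.

Assign column $j$ to the element of $\mathrm{spec}(C)\cup\{0\}$ nearest to $D_{jj}$. These elements are uniformly separated. So projecting each column onto its assigned eigenspace changes $W'$ by $o(1)$ in Frobenius norm. The columns assigned to zero then have total norm $o(1)$, by (14) and the bounded dimension of $\ker C$. Set them to zero.

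For each eigenvalue $t>0$, the resulting block $W_t$ satisfies $\|W_tW_t^\top-tI\|_F\to0$. Also, $W_t^\top W_t$ is within $o(1)$ of a diagonal matrix with entries at least $t/2$. Thus $W_t$ is square. Replace it by $\sqrt t$ times its orthogonal polar factor. This produces $\widetilde W\in\mathcal W_\sigma$ with $\|\widetilde W-W'\|_F\to0$.

We now have $f=\widetilde Wz+\sigma g^*+o_p(1)$, where $g^*$ is still computed from $W$. It is a fixed function of $Wz$. The vector $(\widetilde W-W)z$ is bounded in probability, and the Jacobian of this function has norm $o_p(1)$ between $Wz$ and $\widetilde Wz$. Hence $f=f^*_{\widetilde W}+o_p(1)$.

Finally, $[h_{\rm enc}]$ equals $v(x)\cdot Wz$ plus a function of $x$, where $v$ is diffuse and does not depend on $W$. Lemma 2 gives $(\widetilde W-W)^\top v=o_p(1)$. So the means of $q''$ and $q^*_{\widetilde W}$ differ by $o_p(1)$. Their covariances are bounded below and differ by $o(1)$ in Frobenius norm. Therefore $\|q-q^*_{\widetilde W}\|_{\rm TV}\to0$ in $\gamma$-probability, and by contiguity in $P$-probability. ∎

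## Appendix D. Constructing the traps

### D.1 Proof of Theorem 2

**Choosing the data.** Equation (5) gives the following facts.

- For $\ell=3$, we have $G_3(v)=3(1-v)^2/(7-15v+9v^2)\le4/9$. Its values at $v=\frac16,\frac13,\frac23$ are $\frac{25}{57},\frac49,\frac13$.
- As $\ell\to\infty$, $G_\ell(t/\ell)\to t/(e^t-(1-t)^2)$ uniformly on $[\frac12,2]$. The limit is at most $\frac12$, because $e^t\ge1+t^2$. Its values at $t=\frac12,1,2$ are $0.357\ldots$, $0.367\ldots$, $0.313\ldots$.
- For fixed $\ell$, $G_\ell(v)\to\ell/(3\ell-2)>\frac13$ as $v\to0$.
- As $\ell\to\infty$, $G_\ell\to0$ uniformly on compact subsets of $(0,1)$.

Take $\ell_1=3$, and choose $\ell_2,\dots,\ell_{J+1}$ successively large, with $\ell_{j+1}\ge12\ell_j$. Put

$$I_j=\Big[\frac1{2\ell_j},\frac2{\ell_j}\Big],\qquad H=\sum_jG_{\ell_j}.$$

On $I_j$, the terms of $H$ with index below $j$ are as close to their limits at zero as we wish. The terms with index above $j$ are as small as we wish. So we can arrange that:

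- $H(1/\ell_j)$ exceeds the value of $H$ at both endpoints of $I_j$ by more than $1/250$;
- $H(1/\ell_{j+1})>\max_{I_j}H+1/10$, since $\frac13+\frac13-\frac12>\frac1{10}$.

Let $d=\ell_{J+1}$ and $h=\theta\sum_j\xi_1\cdots\xi_{\ell_j}$. By Corollary 1, both inequalities persist for $\sum_jG_{\{1,\dots,\ell_j\}}$ when the $\lambda_a\ge1$ are distinct and close enough to one.

For each $j\le J$, add $m$ weak coordinates of variance $1/(4\ell_j)$. This value lies between $I_{j+1}$ and $I_j$. The function $\mathrm{Pen}$ does not depend on $\theta$. Write $\Phi_j=\max_{I_j}\Phi$, and take $\theta$ so large that

$$\Phi\le\Phi_j-\Delta-2\ \text{ at the endpoints of }I_j,\qquad\Phi_{j+1}\ge\Phi_j+\Delta+2 .\tag{15}$$

**Counting active units.** For $\sigma^2\in I_j$, each $W\in\mathcal W_\sigma$ has exactly $n-m(J+1-j)$ nonzero columns. Under $q_W^*$, the corresponding units have variance at most $2/3$, so their KL divergence to the prior exceeds $0.03$. The other units equal the prior exactly.

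Two univariate Gaussians that are close in total variation have variance ratio near one and a small standardized difference of means. So the count of active units is the same for any encoder that is sufficiently close to $q_W^*$ in total variation, with sufficiently high probability. How close is needed does not depend on $k$.

**Closing the exits.** For $\sigma^2\in I_j$, define

$$\mathcal D(f,\sigma)=\min_{W\in\mathcal W_\sigma}\mathrm{dist}(f,f_W^*).$$

This function is continuous, because $\mathcal W_\sigma=(\Lambda-\sigma^2I)_+^{1/2}\,\mathcal O$ for a compact set $\mathcal O$ that does not depend on $\sigma^2\in I_j$. Since $\mathbb E|g^*|^2$ is bounded, there is a constant $R$ such that $\mathcal D\le r/2$ implies (4).

We claim that there are $\kappa\in(0,1)$ and $N_0$ with the following property. Put $c_j=\mathcal L_{\rm lin}+\Phi_j-\kappa$. Whenever $N\ge N_0$, $k\ge n$, $\sigma^2\in I_j$, $\mathcal D(f,\sigma)\le r/2$ and $\mathrm{ELBO}(q,f,\sigma)>c_j$:

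- $\sigma^2$ is interior to $I_j$, and $\mathcal D(f,\sigma)\le r/4$;
- $\mathrm{ELBO}(q,f,\sigma)\le\mathcal L_{\rm lin}+\Phi_j+1$;
- exactly $n-m(J+1-j)$ units are active.

If the claim were false, there would be counterexamples with $j$ fixed, $\kappa\to0$ and $N\to\infty$. They satisfy the hypotheses of Theorem 1(b). That theorem gives the bound on the ELBO, and it gives $\Phi(\sigma^2)\to\Phi_j$, which excludes the endpoints by (15). It also gives $\mathcal D\to0$ and the convergence of the encoder, which fixes the count. So all three conclusions eventually hold, a contradiction.

Let $\sigma_j^2$ maximize $\Phi$ on $I_j$. By Theorem 1(a), we can fix $N\ge N_0$ so large that $\mathcal E(f_W^*,\sigma_j)>c_j+\kappa/2$ for all $j$, all $k\ge n$ and all $W\in\mathcal W_{\sigma_j}$. Let $\mathcal T_j$ be the path component of one such point in $\{\mathcal E>c_j\}$.

Consider any path in $\{\mathcal E>c_j\}$ that starts at this point. Suppose there is a first time at which $\mathcal D=r/2$ or $\sigma^2$ is an endpoint of $I_j$. At that time some encoder has ELBO above $c_j$, so the claim applies and excludes both events. Hence the claim applies throughout $\mathcal T_j$, which proves properties 1 and 2. Property 3 follows from (15):

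$$\sup_{\mathcal T_j}\mathcal E\le\mathcal L_{\rm lin}+\Phi_j+1\le c_{j+1}-\Delta.\qquad∎$$

The construction also gives the barrier mentioned in Section 6. Fix any $R$ before choosing $N$. A path from $\mathcal T_j$ to another of the components must cross an endpoint of $I_j$. If it satisfies (4) there, then Theorem 1(b) and (15) put its ELBO below $c_j-\Delta$, once $N$ is large.

### D.2 Proof of Corollary 2

Take $P$ from Theorem 2 with margin $\Delta+1$. For a fixed diagonal Gaussian $\nu$, the function

$$x\mapsto\Big(\frac{\mathbb E_\nu|x-f(z)|^2}{2\sigma^2}+\mathrm{KL}(\nu\|\varphi)\Big)^{1/2}\tag{16}$$

is $(2\sigma^2)^{-1/2}$-Lipschitz when finite. So is its infimum over $\nu$. The mean square of that infimum equals $-\mathcal E-\frac n2\log(2\pi\sigma^2)$.

Replace $P$ by $\widehat P$. For $\sigma^2\in\bigcup_jI_j$, the square root of this quantity changes by at most a constant times the 2-Wasserstein distance between them, uniformly in $f$ and $k$. So when that distance is small, the new objective $\widehat{\mathcal E}$ is within $\kappa/8$ of $\mathcal E$ wherever either exceeds $c_1$.

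The path component of $(f_W^*,\sigma_j)$ in $\{\widehat{\mathcal E}>c_j+\kappa/4\}$ is then contained in $\mathcal T_j$. This gives properties 1 and 3 with the levels $c_j+\kappa/4$.

For property 2, let $T$ be an optimal transport map from $P$ to $\widehat P$, which exists because $P$ has a density. An encoder $\hat q$ for $\widehat P$ gives an encoder $\hat q(\cdot\mid T(x))$ for $P$, with the same distribution of per-unit KL divergences. If the first has ELBO above $c_j+\kappa/4$, the Lipschitz property of (16) shows that the second has ELBO above $c_j$. So the count of active units carries over. ∎
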